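# Why the Spectral Norm: Equilibria and Regularized Langevin Training of Deep GANs on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization (SN) stabilizes generative adversarial networks (GANs), and Lin, Sekar and Fanti (2021) attribute this to its control of exploding and vanishing gradients. Gradient control does not tell us whether the game has an equilibrium, or whether training finds it. We answer both questions for wide, bias-free ReLU discriminators of any depth, on a finite sample space with a convex family of generator distributions.

First, the spectral norm is the *only* unitarily invariant norm whose layerwise use always gives a pure equilibrium. For every other such norm, an explicit Wasserstein game has a duality gap bounded away from zero at all large widths and depths.

Second, under the spectral constraint, alternating noisy gradient training approaches equilibrium on average, in a time that does not depend on the width. This requires a slow generator and a log-determinant term, weighted by the temperature, that keeps features from vanishing. The discriminator is near-optimal among spectrally normalized networks of all widths in almost every round.

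Third, for convolutions, the bidirectional normalization of Lin et al. can destroy the equilibrium. Replacing its average of two norms by their maximum restores it.

## 1 Introduction

A GAN is a game between a generator, which proposes a distribution, and a discriminator, which tries to tell it from the data (Goodfellow et al., 2014). A common remedy for unstable training is to bound a norm of each discriminator layer. The spectral norm works markedly better than alternatives such as weight clipping and weight normalization (Miyato et al., 2018).

Lin et al. (2021) asked what makes this norm special. They proved that SN bounds parameter gradients, and that at initialization it gives the weights roughly the variance of LeCun initialization. They observed that this variance persists during training, and they left a formal treatment of adversarial training open.

Their gradient bound also holds under Frobenius normalization, because the Frobenius norm dominates the spectral norm. We study a property that does separate the two: *the spectral norm of a block-diagonal matrix is the largest of the norms of its blocks*. A hidden layer can therefore carry a second subnetwork at no cost. This has three consequences.

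*(1) Only SN guarantees an equilibrium (§3).* On $n$ points, the outputs of spectrally normalized ReLU networks of any fixed depth form a convex set once the width is at least $n(n+1)+2$. Every compact convex generator family then has a pure equilibrium. This fails for every other unitarily invariant norm. For the Frobenius norm it fails with three layers and three sample points.

*(2) Training finds the equilibrium (§4).* We analyze continuous-time projected noisy gradient ascent on all layers of a wide, fully connected discriminator, with a log-determinant feature regularizer. Against a slowly updated generator, its objective is within $4nL\tau$ of the global optimum in all but an expected $O(T^{-1/2}+m^{-1})$ fraction of rounds. Here $L$ is the depth, $\tau$ the temperature, $T$ the expected training time and $m$ the width. The implied constant is independent of $m$ but may be very large in $n$, $L$ and $1/\tau$.

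*(3) A repair of bidirectional normalization (§5).* Both standard versions of SN for convolutions guarantee an equilibrium at large width. The bidirectional version of Lin et al. does not, but a small change to it does.

## 2 Background and Preliminaries

**The game.** The sample space consists of points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$, not all zero. As in Lin et al. (2021), the discriminator has no biases:
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \theta=(W_1,\dots,W_L),\quad L\ge2 .$$
Hidden layers have width $m$, and $\sigma$ is the ReLU. Our positive results hold verbatim for leaky ReLU. We identify $f_\theta$ with the row vector of its $n$ values.

The data distribution is $p$, and the generator chooses a distribution $q$ from a set $\mathcal Q$. The discriminator maximizes, and the generator minimizes,
$$J(q,f)=\sum_{i=1}^n p_i\,\phi(f(x_i))+\sum_{i=1}^n q_i\,\psi(f(x_i)),$$
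where $\phi,\psi:\mathbb R\to\mathbb R$ are concave. This covers the logistic loss, the hinge loss and the Wasserstein loss $\phi(t)=t=-\psi(t)$. A fixed scaling of the layers can be absorbed into $\phi$ and $\psi$. The *duality gap*
$$\mathrm{Gap}(q,\theta)=\sup_{\theta'}J(q,f_{\theta'})-\inf_{q'\in\mathcal Q}J(q',f_\theta)$$
is zero exactly at pure Nash equilibria.

**Normalizations.** We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $s_k$ for the $k$-th singular value. By a *unitarily invariant norm* we mean a norm $\nu$, defined on matrices of all sizes, with $\nu([1])=1$ and
$$\nu(AWB)\le\|A\|\,\nu(W)\,\|B\|.\tag{1}$$
Examples are the Schatten and Ky Fan norms. The singular value decomposition gives
$$s_k(W)\,\nu(I_k)\le\nu(W)\le\|W\|\,\nu(I_{\operatorname{rank}W}).\tag{2}$$
A network is *$\nu$-normalized* if $\nu(W_l)\le1$ for all $l$. Thms. 1 and 3 also hold if we require $\nu(W_l)=1$.

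**Features.** Let $H_0$ have columns $x_i$. Put $Z_l=W_lH_{l-1}$ and $H_l=\sigma(Z_l)$, so that $f_\theta=Z_L$. Let $E_0\subseteq\mathbb R^n$ be the row space of $H_0$, and let
$$E_l=\operatorname{span}\sigma(E_{l-1}),\qquad n_l=\dim E_l .$$
For any weights, the rows of $H_l$ and $Z_{l+1}$ lie in $E_l$. We regard the Gram matrix $K_l=H_l^\top H_l$ as an operator on $E_l$, and take determinants and inverses there. Under SN, $|H_l|^2\le n$ and $|Z_l|^2\le n$.

We now ask which norms give the game an equilibrium, and whether gradient training can reach it.

## 3 Missing Equilibria

GANs can lack equilibria when the generator family is not convex (Farnia and Ozdaglar, 2020). Here we show that the discriminator's normalization can be the sole cause.

**A test game.** Let $U_+$ and $U_-$ be uniform on $\{e_1,\dots,e_r\}$ and $\{-e_1,\dots,-e_r\}$ in $\mathbb R^r$. The game $\mathcal G_r$ has the Wasserstein loss and
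$$p=\tfrac12(\delta_0+U_+),\qquad q_\omega=(1-\omega)\delta_0+\tfrac\omega2(U_++U_-),\quad\omega\in[0,1].$$
With $u=\mathbb E_{U_+}f$ and $v=-\mathbb E_{U_-}f$, its objective is
$$J=\tfrac12\big((1-\omega)u+\omega v\big),\qquad\text{so}\qquad\min_\omega J=\tfrac12\min(u,v).\tag{3}$$

**Theorem 1 (Characterization of SN).** Let $\nu$ be a unitarily invariant norm.

(a) Suppose $\nu$ is the spectral norm and $m\ge n(n+1)+2$. For every depth, the set of output vectors is compact, convex and independent of $m$. The game has a pure equilibrium for every nonempty compact convex $\mathcal Q$.

(b) Otherwise, let $r$ be the largest integer with $\nu(I_r)=1$. There are $c>0$ and $L_0$, depending only on $\nu$, such that in $\mathcal G_r$ every pair $(q,\theta)$ has $\mathrm{Gap}(q,\theta)\ge c$, for all $L\ge L_0$ and $m\ge r$.

(c) If $\kappa=1-\nu(I_2)^{-2}$ is positive, then in $\mathcal G_1$, for all $L\ge3$ and all widths,
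$$\mathrm{Gap}(q,\theta)\ge\frac14-\frac1{2\sqrt{4+\kappa(L-2)}}>0 .$$

*(Proof in App. A).* Part (c) covers every Schatten norm of finite exponent. The obstruction is that the discriminator must test $U_+$ and $U_-$ at once. This takes twice as many directions as either test alone, and $\nu$ charges for the extra directions. No training algorithm can close the gap, since the bound holds at every pair.

**Weight normalization and clipping.** Unit-norm rows and clipped entries both bound each layer's Frobenius norm. Matrices with constant entries attain these bounds and have rank one. Hence (c) holds for both methods with $\kappa=1/2$, after dividing the output by the product of the bounds.

## 4 Stalled Training

A convex set of outputs does not make the objective concave in the weights. For instance, if a hidden layer is inactive on all samples, then $J$ has zero gradient. We show that noise, together with a term that prevents such vanishing, is enough for global optimization. The term is
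$$R(\theta)=\sum_{l=1}^{L-1}\log\det K_l .$$

**Discriminator updates.** Pad the inputs with zeros, so that $W_1,\dots,W_{L-1}$ are all $m\times m$. Let $\Theta=\{\theta:\|W_l\|\le1\text{ for all }l\}$, and let $\mu$ be the uniform distribution on $\Theta$. Draw $\theta_0$ from $\mu$ conditioned on $R>-\infty$. Against a fixed $q$, the discriminator follows
$$d\theta=\nabla_\theta\big(J(q,f_\theta)+\tau R(\theta)\big)\,dt+\sqrt{2\tau/m}\;d\mathsf B_t,\qquad\text{reflected at }\partial\Theta,\tag{4}$$
where $\mathsf B$ is a Brownian motion. This is the continuous-time form of noisy gradient ascent with singular values clipped at one. Formally, (4) is the Markov semigroup of the Dirichlet form obtained by closing
$$g\mapsto\frac\tau m\int|\nabla g|^2d\pi_q\quad(g\in C^1(\Theta)),\qquad d\pi_q\propto e^{m(J/\tau+R)}\,d\mu .$$

**Generator updates.** The generator has parameters $\omega\in\mathbb R^k$ and a Lipschitz map $\omega\mapsto q(\omega)$. Its update direction $b(\omega,\theta)$ is measurable, bounded by $B$, and $B$-Lipschitz in $\omega$. We assume no convexity yet.

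Draw $\omega_1$ uniformly from the unit ball. In round $i=1,\dots,N$:

1. Starting from $\theta_{i-1}$, run (4) against $q^i=q(\omega_i)$ for an independent exponential time of mean $h$. Call the result $\theta_i$.
2. Set $\omega_{i+1}=\omega_i+\eta\,b(\omega_i,\theta_i)$.

Let $T=Nh$. Let $J^*(q)$ be the supremum of $J(q,f)$ over spectrally normalized networks of depth $L$ and *any* width.

**Theorem 2 (Global optimality throughout training).** Fix the sample space, $L$, $\tau>0$, concave $\phi,\psi\in C^2$, the map $q(\cdot)$, and $B,S>0$. There are constants $C$, $m_0$ and $\delta>0$ with the following property. For all $m\ge m_0$, $h>0$, $0<\eta\le1/(2B)$ and $N\le S/\eta$,
$$\frac1N\sum_{i=1}^N\mathbb P\Big(J(q^i,f_{\theta_i})<J^*(q^i)-4nL\tau\Big)\le C\Big(\frac1{\sqrt T}+\frac1m\Big).$$
Moreover, in each round, with probability at least $1-C/m$, every $l<L$ satisfies
$$K_l\succeq\delta I\qquad\text{and}\qquad\Big|\frac{|W_l|^2}{m^2}-\frac1{2m}\Big|\le\frac C{m^{3/2}} .$$

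*(Proof in App. B).* The bound is uniform in $h$, so the players may alternate arbitrarily often. Taking $b=0$ gives a global convergence theorem for a single deep network under a spectral constraint. The last display proves, for this algorithm, the behavior that Lin et al. observed for SN: the weight variance keeps the LeCun order during training.

**How SN makes stationarity global.** The constraint $\|W_l\|\le1$ implies $Z_l^\top Z_l\preceq K_{l-1}$, which is *linear* in the Gram matrices. Integrating out the weights that do not act on the data produces a log-determinant barrier for this inequality. It also produces a factor that favors singular $K_l$, which $R$ cancels.

The barrier supplies Lagrange multipliers, and these define a potential for each single neuron. If the potential were large in some direction, noise would keep sending neurons that way and entropy would keep being dissipated. The entropy budget rules this out in most rounds. The multipliers then certify global near-optimality.

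**Corollary 1 (Convergence to equilibrium).** In Thm. 2, let $\mathcal Q$ be compact and convex, and let $q(\omega)$ be the Euclidean projection of $\omega\in\mathbb R^n$ onto $\mathcal Q$. Take $b=-\nabla_qJ$ and $\eta N=S$, and assume also $m\ge n(n+1)+2$. Then the average of the $f_{\theta_i}$ is the output of one spectrally normalized network $\bar\theta$ of the same size. With $\bar q$ the average of the $q^i$,
$$\mathbb E\,\mathrm{Gap}(\bar q,\bar\theta)\le4nL\tau+\frac2S+\eta B^2+C\Big(\frac1{\sqrt T}+\frac1m\Big).$$

*(Proof in App. C).* The right side can be made arbitrarily small: choose $\tau$, $S$ and $\eta$ first, and then $T$ and $m$. This applies to each game $\mathcal G_r$, on which Thm. 1 shows that another norm must fail.

## 5 Extensions to Convolutional Layers

A convolutional layer with taps $W=(W^{(t)})_t$ computes $Z=\sum_tW^{(t)}HP_t$. Rows index channels, and columns index pairs of a sample and a position. The fixed matrices $P_t$ encode shifts, strides and padding. A fully connected readout has the same form, with one tap per position. Products $AWB$ and direct sums act tap by tap.

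The two reshapings of the kernel give the norms
$$\nu_{\rm row}(W)=\Big\|\sum_tW^{(t)}W^{(t)\top}\Big\|^{1/2},\qquad\nu_{\rm col}(W)=\Big\|\sum_tW^{(t)\top}W^{(t)}\Big\|^{1/2}.$$
Miyato et al. (2018) use $\nu_{\rm row}$, and Farnia et al. (2019) use the operator norm of the convolution. Bidirectional spectral normalization (BSN; Lin et al., 2021) uses $\frac12(\nu_{\rm row}+\nu_{\rm col})$ on convolutions and ordinary SN on fully connected layers.

The property that matters is
$$\nu(W\oplus W')=\max\{\nu(W),\nu(W')\}.\tag{5}$$
Conditions (1) and (5) are Ruan's (1988) axioms for an operator space. They hold for the convolution operator norm, for $\nu_{\rm row}$, for $\nu_{\rm col}$, and for $\max\{\nu_{\rm row},\nu_{\rm col}\}$.

**Theorem 3 (Equilibria with convolutions).**

(a) Suppose each layer is normalized by a norm satisfying (1) and (5), and each $Z_l$ has at most $\bar n$ columns. Then the conclusions of Thm. 1(a) hold with $m\ge\bar n(\bar n+1)+2$ channels.

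(b) There is a three-layer ReLU architecture, and a Wasserstein game on three images with convex $\mathcal Q$, in which BSN has $\mathrm{Gap}(q,\theta)>0.01$ for every pair and every $m\ge4$.

*(Proof in App. D).* Scaling the layers only multiplies the gap in (b) by a constant. We therefore suggest normalizing by $\max\{\nu_{\rm row},\nu_{\rm col}\}$. It needs the same two power iterations as BSN, is within a factor of two of the BSN normalizer, and is covered by (a).

## 6 Discussion

**Scope.** Thm. 2 concerns fully connected layers, continuous time and projection onto the spectral ball. It does not cover the reparametrization $W/\|W\|$, or training without noise or without $R$. We claim no polynomial dependence on $n$, $L$ or $1/\tau$. The counterexamples use generator families that do not contain $p$. We report no experiments.

**Related work.** The closest structural result is due to Jacot et al. (2022). They rewrite weight decay in terms of Gram matrices and obtain a partially convex problem. Our compression to $n(n+1)$ neurons is their Carathéodory argument. Haeffele and Vidal (2017) and Wang et al. (2023) obtain convex formulations for architectures made of parallel branches. The latter also exhibit duality gaps for standard deep linear networks with weight decay. Thm. 1 identifies the one unitarily invariant constraint under which a standard architecture always contains such branches for free.

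Arora et al. (2017) construct approximate pure GAN equilibria by changing the architecture. Grnarova et al. (2018) prove convergence to a mixed equilibrium for one-layer discriminators. Cor. 1 uses the classical pairing of a no-regret player with a best response (Freund and Schapire, 1999). Its new ingredient is that gradient training supplies the best response for a deep discriminator.

Global convergence of mean-field Langevin dynamics is known for one hidden layer (Mei et al., 2018; Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). For deep networks, Fang et al. (2019) give a convex reformulation under group-norm penalties. Pham and Nguyen (2020) prove global optimality of mean-field limits, assuming that the dynamics converge. Tsipory et al. (2026) approach global convergence through the second law of thermodynamics. We know of no earlier guarantee, at a width-independent rate, for the optimum of a deep network under spectral constraints. Our proof borrows the use of averaged Fisher information from Balasubramanian et al. (2022). Log-determinant feature objectives appear in Yu et al. (2020).

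**Future directions.** The main open question is whether Thm. 2 holds for the reparametrized form of SN. It would also be useful to know whether $R$ can be computed on minibatches, and which assumptions on the data make the constants polynomial.

## References

- Arora, Ge, Liang, Ma, Zhang (2017). Generalization and equilibrium in generative adversarial nets. ICML.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. COLT.
- Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. TMLR.
- Eaton (1989). *Group Invariance Applications in Statistics*. IMS.
- Fang, Gu, Zhang, Zhang (2019). Convex formulation of overparameterized deep neural networks. arXiv:1911.07626.
- Farnia, Ozdaglar (2020). Do GANs always have Nash equilibria? ICML.
- Farnia, Zhang, Tse (2019). Generalizable adversarial training via spectral normalization. ICLR.
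- Freund, Schapire (1999). Adaptive game playing using multiplicative weights. Games Econ. Behav.
- Goodfellow et al. (2014). Generative adversarial nets. NeurIPS.
- Grnarova, Levy, Lucchi, Hofmann, Krause (2018). An online learning approach to generative adversarial networks. ICLR.
- Haeffele, Vidal (2017). Global optimality in neural network training. CVPR.
- Hu, Ren, Šiška, Szpruch (2021). Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769.
- Jacot, Golikov, Hongler, Gabriel (2022). Feature learning in $L_2$-regularized DNNs. arXiv:2205.15809.
- Lin, Sekar, Fanti (2021). Why spectral normalization stabilizes GANs: analysis and improvements. arXiv:2009.02773.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS.
- Miyato, Kataoka, Koyama, Yoshida (2018). Spectral normalization for generative adversarial networks. ICLR.
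- Nitanda, Wu, Suzuki (2022). Convex analysis of the mean field Langevin dynamics. AISTATS.
- Pham, Nguyen (2020). A note on the global convergence of multilayer neural networks in the mean field regime. arXiv:2006.09355.
- Ruan (1988). Subspaces of $C^*$-algebras. J. Funct. Anal.
- Shalev-Shwartz (2012). Online learning and online convex optimization. Found. Trends Mach. Learn.
- Tsipory, Gaash, Harel, Srebro, Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- Wang, Ergen, Pilanci (2023). Parallel deep neural networks have zero duality gap. arXiv:2110.06482.
- Yu, Chan, You, Song, Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. NeurIPS.

## A Proof of Thm. 1

### A.1 Part (a)

We use only (1), (5) and the positive homogeneity of $\sigma$.

**Mixing.** Take two normalized networks $\theta,\theta'$ and $t\in[0,1]$. Form the network with first layer, middle layers and last layer
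$$(W_1\oplus W_1')\begin{bmatrix}\sqrt t\,I\\ \sqrt{1-t}\,I\end{bmatrix},\qquad W_l\oplus W_l',\qquad\begin{bmatrix}\sqrt t&\sqrt{1-t}\end{bmatrix}(W_L\oplus W_L').$$
It is normalized, and its output is $tf_\theta+(1-t)f_{\theta'}$.

**Compression.** Let $z_j$ be the rows of $Z_l$ for a hidden layer $l$. The pairs $(z_j^\top z_j,\ \sigma(z_j)^\top\sigma(z_j))$ lie in a space of dimension $n(n+1)$. By Carathéodory's theorem for cones, there is a nonnegative diagonal $D$ with at most $n(n+1)$ nonzero entries such that
$$(DZ_l)^\top DZ_l=Z_l^\top Z_l,\qquad(DH_l)^\top DH_l=H_l^\top H_l .$$
Delete the zero rows of $D$. Equality of the Gram matrices gives contractions $U,V$ with $UZ_l=DZ_l$ and $VDH_l=H_l$. Replace $W_l$ by $UW_l$ and $W_{l+1}$ by $W_{l+1}V$. No norm increases. The output is unchanged because $\sigma(DZ_l)=DH_l$.

Repeating this for each hidden layer shows that width $n(n+1)$ realizes the outputs of all widths. The set of outputs is therefore compact and convex. Since $J$ is continuous, affine in $q$ and concave in $f$, the minimax theorem gives a saddle point.

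**Unit norms.** Add to each hidden layer a neuron with zero outgoing weights, and increase its incoming weights until the layer has norm one. Add to the last hidden layer a further neuron with zero incoming weights, and increase its outgoing weight in the same way. The output does not change. ∎

### A.2 Part (c)

By (2), every layer is a contraction. So the map from any hidden activation to the output is 1-Lipschitz and positively homogeneous.

Suppose $u,v\ge t>0$. Let $a$ and $b$ be the activations of the inputs $1$ and $-1$ at a hidden layer $l$. Dropping the zero input, write $H_l=[a\ \ b]$. For $c_1,c_2\ge0$, since $\langle a,b\rangle\ge0$,
$$|c_1a+c_2b|\ge|c_1a-c_2b|\ge c_1u+c_2v\ge t\sqrt{c_1^2+c_2^2}.$$
Thus $s_2(H_l)\ge t$. By (2), $s_2(W_{l+1})^2\le1-\kappa$. For $l\le L-2$, von Neumann's trace inequality gives
$$|H_{l+1}|^2\le|W_{l+1}H_l|^2\le s_1(H_l)^2+(1-\kappa)s_2(H_l)^2\le|H_l|^2-\kappa t^2 .$$
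Also $|H_1|^2=|W_1|^2\le1$. At the last hidden layer we obtain
$$4t^2\le|a-b|^2\le|H_{L-1}|^2\le1-\kappa(L-2)t^2 .$$
By (3), every discriminator has $\min_\omega J\le\frac12(4+\kappa(L-2))^{-1/2}$.

The functions $\sigma(x)$ and $-\sigma(-x)$ have realizations whose layers all have rank one and norm one. They give $(u,v)=(1,0)$ and $(0,1)$. Hence $\sup_\theta J\ge1/4$ for every $\omega$. ∎

### A.3 Part (b)

By (1) and (2), $\nu(I_k)$ is nondecreasing in $k$ and exceeds one for some $k$. So $r$ is finite and $\nu(I_{2r})>1$.

**Both tests cannot be run together.** We claim that for some $\varepsilon>0$, every $\nu$-normalized network with $L\ge3$, of any width, has $\min(u,v)\le\frac12-\varepsilon$.

If not, take a sequence of networks with $u,v\ge\frac12-o(1)$. Let $a_i,b_i$ be the first-layer activations of $e_i,-e_i$, and let $a_i',b_i'$ be the second-layer activations. Again drop the zero input. Averaging over $i,j\le r$,
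$$\begin{aligned}1-o(1)\le(u+v)^2&\le\operatorname{avg}\big(f(e_i)-f(-e_j)\big)^2\le\operatorname{avg}|a_i'-b_j'|^2\\&\le\operatorname{avg}|a_i-b_j|^2\le|H_1|^2/r=|W_1|^2/r\le1 .\end{aligned}$$
Every inequality is therefore tight up to $o(1)$. This has three consequences:

- $f(e_i)-f(-e_j)\to1$ for all $i,j$, and hence $f(\pm e_i)\to\pm\frac12$;
- $\langle a_i,b_j\rangle\to0$ for all $i,j$;
- $W_1^\top W_1\to I_r$.

Since $a_i-b_i=W_1e_i$, the last two give $\langle a_i,a_j\rangle+\langle b_i,b_j\rangle\to0$ for $i\ne j$. Both terms are nonnegative, so both tend to zero. The $2r$ columns of $H_1$ are thus asymptotically orthogonal. Their norms are at least $\frac12-o(1)$ by the first consequence.

We also have $\operatorname{avg}|a_i'-b_j'|^2\le|H_2|^2/r\le|W_2H_1|^2/r$. Therefore
$$\operatorname{tr}H_1^\top(I-W_2^\top W_2)H_1\to0 .$$
So $W_2$ is asymptotically isometric on a space of dimension $2r$, and $s_{2r}(W_2)\to1$. This contradicts $s_{2r}(W_2)\,\nu(I_{2r})\le1$.

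**Each test can be run alone.** We alternate small rotations with projections, as in the quantum Zeno effect. Take $W_1=I_r$, which sends each $-e_i$ to zero after the ReLU. For $j=2,\dots,r$ in turn, use $k$ layers that each rotate the $(e_1,e_j)$-plane by $\pi/(2k)$, moving $e_j$ toward $e_1$.

With the ReLUs, these $k$ layers map $e_j$ to $e_1$, multiply $e_1$ by $\cos^k(\pi/2k)$, and fix the other basis vectors. Fill any remaining depth with $I_r$, and read out the first coordinate. All layers have $\nu$-norm one. For large $k$,
$$u\ge\cos^{k(r-1)}(\pi/2k)\ge1-\varepsilon,\qquad v=0 .$$
The network $-f(-x)$ exchanges $u$ and $v$. By (3), for $L\ge3+k(r-1)$ the gap is at least $\frac{1-\varepsilon}4-\frac12(\frac12-\varepsilon)=\frac\varepsilon4$. ∎

## B Proof of Thm. 2

Constants $c,C>0$ depend only on the quantities fixed in the theorem, and never on $m,h,\eta,N$. We take $m$ large, and in particular $m\ge\max(d,2n)$. Rows lying in $E_l$ are written in an orthonormal basis of $E_l$.

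### B.1 The law of the preactivations

**Lemma 1.** Let $W$ be uniform on the $a\times m$ contractions. Let $[Q\ \ Q_\perp]$ be orthogonal, where $Q$ has $k$ columns. Then $A=WQ$ has density proportional to $\det(I-A^\top A)^{(m-k)/2}$ on $\{\|A\|<1\}$, and
$$W=AQ^\top+(I-AA^\top)^{1/2}\,\Gamma\,Q_\perp^\top,\tag{6}$$
where $\Gamma$ is a uniform contraction independent of $A$.

*Proof.* Put $A'=WQ_\perp$. Then $\|W\|\le1$ if and only if $A'A'^\top\preceq I-AA^\top$. Substitute $A'=(I-AA^\top)^{1/2}\Gamma$. Each of the $m-k$ columns contributes the Jacobian $\det(I-A^\top A)^{1/2}$. ∎

Apply the lemma layer by layer with
$$Q_l=H_{l-1}K_{l-1}^{-1/2},\qquad A_l=Z_lK_{l-1}^{-1/2}.$$
Define the *slack*
$$\Delta_l=K_{l-1}-Z_l^\top Z_l=K_{l-1}^{1/2}(I-A_l^\top A_l)K_{l-1}^{1/2}.$$
Let $a_l$ be the number of rows of $W_l$. Under $\mu$, given the earlier layers with $K_{l-1}\succ0$, the density of $Z_l$ is a constant times
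$$(\det\Delta_l)^{(m-n_{l-1})/2}\,(\det K_{l-1})^{-(m-n_{l-1}+a_l)/2}.$$
Hence under $\pi_q$, the tuple $Z=(Z_1,\dots,Z_L)$ has density proportional to $e^{m\Psi}$ on $\{\Delta_l\succ0\text{ for all }l\}$, where
$$\Psi=\frac J\tau+\sum_{l=1}^L\alpha_l\log\det\Delta_l+\sum_{l=1}^{L-1}\gamma_l\log\det K_l,$$
$$\alpha_l=\frac{m-n_{l-1}}{2m}\in\big(0,\tfrac12\big],\qquad\gamma_l=\frac{m+n_l-a_{l+1}}{2m}\in[0,1].$$
The regularizer $R$ is what makes $\gamma_l$ nonnegative. Given $Z$, the weights are given by (6) with independent uniform $\Gamma_l$.

Let $\mathcal D_\delta=\{Z:\Delta_l\succeq\delta I\text{ for all }l\}$. This set is compact.

**Lemma 2.** The following hold uniformly in $q$ and $q'$.

(i) For some $\lambda>0$ independent of $m$, the event $\mathcal A=\{K_l\succeq\lambda I\text{ for all }l<L\}$ has $\mu(\mathcal A)\ge1-C/m$.

(ii) We have $\pi_q\le e^{Cm}\mu$ and $\pi_q\le e^{Cm|q-q'|}\pi_{q'}$. On $\mathcal A$, we have $\pi_q\ge e^{-Cm}\mu$.

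(iii) For each $C_1$ there is $\delta>0$, independent of $m$, with $\pi_q(Z\notin\mathcal D_\delta)\le e^{-C_1m}$.

*Proof.* (i) For $k\le m$, the density proportional to $\det(I-A^\top A)^{(m-k)/2}$ on $m\times k$ contractions is that of a corner of a Haar matrix in $O(2m+1)$ (Eaton, 1989, Ch. 7). So, given the earlier layers, we may write $A_l=G(\hat G^\top\hat G)^{-1/2}$. Here $\hat G$ is a standard Gaussian $(2m+1)\times n_{l-1}$ matrix and $G$ consists of its first $m$ rows.

By Chebyshev's inequality and the Lipschitz property of $\sigma$, with probability $1-O(1/m)$ the matrix $K_l$ is within any prescribed constant of
$$\tfrac12\,\mathbb E\big[\sigma(y)^\top\sigma(y)\big],\qquad y\sim\mathcal N(0,K_{l-1}).$$
This matrix is positive definite on $E_l$, because $y$ has full support in $E_{l-1}$. By compactness, its least eigenvalue is bounded below when $\lambda'I\preceq K_{l-1}\preceq nI$, for any fixed $\lambda'>0$. Induct on $l$, starting from $K_0\succ0$.

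(ii) The function $J$ is bounded and is Lipschitz in $q$. The function $R$ is bounded above, and is bounded below on $\mathcal A$. So the normalizing constant of $\pi_q$ lies in $[e^{-Cm},e^{Cm}]$, and the three bounds follow.

(iii) If $\lambda_{\min}(\Delta_l)<\delta$, then $K_{l-1}$ or $I-A_l^\top A_l$ has an eigenvalue below $\sqrt\delta$. For small $\delta$ the first case requires $l\ge2$, and then $e^{mR}\le(C\sqrt\delta)^m$.

In the second case the determinant power in Lemma 1 is at most $\delta^{(m-n)/4}$. Its integral over all contractions is at least $e^{-Cm}$ times their volume, as one sees by restricting to $\|A\|\le\frac12$.

Thus both cases have $\pi_q$-probability at most $e^{Cm}\delta^{m/8}$. Take $\delta$ small. ∎

### B.2 The entropy budget

Condition $\theta_0$ on $\mathcal A$. By Lemma 2(i), this changes all probabilities by at most $C/m$.

Every $\omega_i$ lies in the ball $\Omega$ of radius $1+BS$. Define the probability measure
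$$\Pi(d\omega,d\theta)=\mathrm{Unif}_\Omega(d\omega)\,\pi_{q(\omega)}(d\theta).$$
Let $g_i$ and $\bar g_i$ be the densities of $(\omega_i,\theta_{i-1})$ and $(\omega_i,\theta_i)$ with respect to $\Pi$. Write
$$\mathrm{Ent}(g)=\int g\log g\,d\Pi\ge0,\qquad\mathcal I_i=\int\frac{|\nabla_\theta\bar g_i|^2}{\bar g_i}\,d\Pi .$$

**Lemma 3.** We have $\bar g_i\le e^{Cm}$ for all $i$, and $\frac1N\sum_i\mathcal I_i\le Cm^2/T$.

*Proof.* By Lemma 2(ii), $g_1\le e^{Cm}$.

Running the semigroup for an exponential time applies its resolvent, separately for each $\omega$. Hence $\sup\bar g_i\le\sup g_i$, and for $\varphi$ in the domain of the Dirichlet form,
$$\frac{h\tau}m\int\nabla_\theta\bar g_i\cdot\nabla_\theta\varphi\,d\pi_{q(\omega)}=\int(g_i-\bar g_i)\,\varphi\,d\pi_{q(\omega)} .$$
Take $\varphi=1+\log(\bar g_i+\epsilon)$ and use the convexity of $(x+\epsilon)\log(x+\epsilon)$. Integrating over $\omega$ and letting $\epsilon\downarrow0$ gives
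$$\frac{h\tau}m\,\mathcal I_i\le\mathrm{Ent}(g_i)-\mathrm{Ent}(\bar g_i).\tag{7}$$

For fixed $\theta$, the map $\omega\mapsto\omega'=\omega+\eta b(\omega,\theta)$ is bi-Lipschitz, with Jacobian at least $(1-\eta B)^k\ge e^{-C\eta}$. By Lemma 2(ii), almost everywhere,
$$g_{i+1}(\omega',\theta)\le e^{Cm\eta}\,\bar g_i(\omega,\theta).$$
So a generator step multiplies the supremum by at most $e^{Cm\eta}$ and adds at most $Cm\eta$ to the entropy. Since $\eta N\le S$, the first claim follows. Summing (7) over $i$ gives the second. ∎

By Lemmas 2(iii) and 3, we can fix $\delta>0$ such that in every round
$$\mathbb P(Z\notin\mathcal D_\delta)\le e^{-m}.\tag{8}$$

### B.3 Approximate stationarity

For a vector field $\xi$ on the space of $Z$, put
$$\mathcal S\xi=\nabla\Psi\cdot\xi+\tfrac1m\operatorname{div}\xi .$$

**Lemma 4.** Let $\xi$ be Lipschitz in $Z$ and supported in $\mathcal D_{\delta/2}$. It may depend on $\omega$. In round $i$,
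$$|\mathbb E\,\mathcal S\xi|\le C\sup|\xi|\,\sqrt{\mathcal I_i}\,/m .$$

*Proof.* Fix $q$ and $g\in C^1(\Theta)$, and let $\tilde g(Z)=\mathbb E_{\pi_q}[g\mid Z]$.

On $\mathcal D_{\delta/4}$, the matrices $K_{l-1}$ and $I-A_lA_l^\top$ are bounded below by $cI$. So $Q_l$, $A_l$ and $(I-A_lA_l^\top)^{1/2}$ are locally $C$-Lipschitz functions of $Z$ in the Frobenius norm.

For $Q'$ near $Q$, choose $Q'_\perp$ to be the polar factor of $(I-Q'Q'^\top)Q_\perp$. The latter matrix is within $|Q'-Q|$ of $Q_\perp$, and its polar factor is its nearest isometry. Thus $|Q'_\perp-Q_\perp|\le2|Q'-Q|$.

Use the same contractions $\Gamma_l$ in (6) at two nearby points $Z$ and $Z'$. This couples the two conditional laws so that $|\theta-\theta'|\le C|Z-Z'|$. Hence $\tilde g$ is locally Lipschitz, with $|\nabla\tilde g|\le C\,\mathbb E_{\pi_q}[|\nabla g|\mid Z]$. Integrating by parts against $e^{m\Psi}$,
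$$\Big|\int g\,\mathcal S\xi\,d\pi_q\Big|=\frac1m\Big|\int\nabla\tilde g\cdot\xi\,d\pi_q\Big|\le\frac{C\sup|\xi|}m\int|\nabla g|\,d\pi_q .$$
By closure, the resulting inequality holds on the domain of the Dirichlet form. Apply it to $\bar g_i(\omega,\cdot)$ and integrate over $\omega$. Finally, $\int|\nabla_\theta\bar g_i|\,d\Pi\le\sqrt{\mathcal I_i}$ by Cauchy–Schwarz. ∎

### B.4 A certificate of global optimality

Put $\Lambda_l=\alpha_l\Delta_l^{-1}\succ0$. For $l<L$ and $z\in E_{l-1}$, define the potential
$$V_l(z)=\sigma(z)\big(\Lambda_{l+1}+\gamma_lK_l^{-1}\big)\sigma(z)^\top-z\Lambda_lz^\top .$$
It is positively homogeneous of degree two. If $z_j$ is a row of $Z_l$, then $\nabla_{z_j}\Psi=\nabla V_l(z_j)$ almost everywhere, where the coefficients of $V_l$ are held fixed. Define also
$$\bar V_l=\sum_jV_l(z_j),\qquad\zeta=\nabla_f\Psi=\nabla_fJ/\tau-2f\Lambda_L,$$
with gradients in $f=Z_L$ taken within $E_{L-1}$.

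**Lemma 5.** Suppose that $|\zeta|\le1$, and that for all $l<L$ we have $\bar V_l\ge-n$ and $\max_{|z|=1}V_l(z)\le1$. Then $J(q,f)\ge J^*(q)-4nL\tau$.

*Proof.* Mark with a star the quantities of a competing spectrally normalized network of any width. Put
$$D_l=\langle\Lambda_l,\ Z_l^{*\top}Z_l^*-Z_l^\top Z_l\rangle .$$
Since $Z_l^{*\top}Z_l^*\preceq K_{l-1}^*$ and $\langle\Lambda_l,\Delta_l\rangle\le n/2$,
$$D_l\le\langle\Lambda_l,K_{l-1}^*-K_{l-1}\rangle+n/2 .\tag{9}$$
In particular $D_1\le n/2$. For $l<L$, summing $V_l$ over the rows of both networks gives
$$\langle\Lambda_{l+1}+\gamma_lK_l^{-1},\,K_l^*-K_l\rangle-D_l=\sum_jV_l(z_j^*)-\bar V_l\le|Z_l^*|^2+n\le2n .$$
Because $0\le\gamma_l\le1$, we have $\gamma_l\langle K_l^{-1},K_l^*-K_l\rangle\ge-n$. With (9), this yields $D_{l+1}\le D_l+7n/2$. Hence $D_L\le7nL/2-3n$.

By concavity of $J$ and convexity of $f\mapsto f\Lambda_Lf^\top$,
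$$\frac{J(q,f^*)-J(q,f)}\tau\le\langle2f\Lambda_L+\zeta,\ f^*-f\rangle\le D_L+2\sqrt n\le4nL .\qquad∎$$

### B.5 The certificate holds in most rounds

Fix a round $i$ and put $\epsilon_i=(1+\sqrt{\mathcal I_i})/m$. We show that each condition of Lemma 5 fails on $\mathcal D_\delta$ with probability at most $C\epsilon_i$.

Let $M$ collect $f$ and the matrices $Z_l^\top Z_l$ and $K_l$ for $l<L$. It ranges over a bounded set of fixed dimension, and it is $C$-Lipschitz in $Z$. For each hidden row, $|\partial M/\partial z_j|\le C|z_j|$. On $\mathcal D_{\delta/2}$, the quantities $\zeta$, $\bar V_l$ and the coefficients of $V_l$ are functions of $M$ with $C^1$ norm at most $C$.

Let $\chi(M)$ be a cutoff equal to one on $\mathcal D_\delta$ and to zero outside $\mathcal D_{\delta/2}$. The cutoffs $\chi,\chi_1,\chi_2$ are smooth and take values in $[0,1]$.

**The output condition.** Take $\xi=\chi\zeta$ in the coordinate $f$, and zero in all others. Then $\mathcal S\xi=\chi|\zeta|^2+O(1/m)$. Lemma 4 gives
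$$\mathbb P(Z\in\mathcal D_\delta,\ |\zeta|>1)\le C\epsilon_i .$$

**The condition on $\bar V_l$.** Let $\chi_1$ be a function of $\bar V_l$ that equals one below $-n$ and zero above $-3n/4$. Take $\xi=-\chi\chi_1Z_l$ in the coordinate $Z_l$. Euler's identity gives $\nabla_{Z_l}\Psi\cdot Z_l=2\bar V_l$. The coordinate $Z_l$ has dimension $mn_{l-1}$, so
$$\mathcal S\xi=\chi\chi_1(-2\bar V_l-n_{l-1})+O(1/m)\ge\tfrac n2\chi\chi_1-C/m .$$
Lemma 4 gives $\mathbb P(Z\in\mathcal D_\delta,\ \bar V_l<-n)\le C\epsilon_i$.

**The condition on $\max V_l$.** Fix a unit vector $w\in E_{l-1}$. Let $\chi_2$ be a function of $V_l(w)$ that equals zero below $\frac14$ and one above $\frac12$. Put $\rho=\sqrt{2n}$. Write $y\in E_{l-1}$ as $sw+y'$ with $y'\perp w$, and let $\beta(y)=\beta_1(s)\beta_2(y')$, where:

- $\beta_1$ is smooth and nondecreasing, is zero for $s\le-\rho-1$, has slope one on $[-\rho,\rho]$, and is constant for $s\ge\rho+1$;
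- $\beta_2\ge0$ is smooth and compactly supported, and equals one for $|y'|\le\rho$.

Set
$$F(M,y)=\chi\chi_2\,e^{-V_l(y)}\beta(y).$$
Where $F\ne0$, we have $V_l(w)\ge\frac14$, $|y'|\le C$ and $s\ge-C$. Homogeneity and $|\nabla V_l(y)|\le C|y|$ then give
$$V_l(y)\ge s^2/4-C(1+|s|).$$
So $F$ and its first derivatives in $(M,y)$ are bounded by $C$.

For each row $z_j$ of $Z_l$, put $y_j=\sqrt m\,z_j$. Let the component of $\xi$ on that row be $m^{-1/2}F(M,y_j)\,w$. Then $|\xi|\le C$, and
$$\nabla\Psi\cdot\xi=\frac1m\sum_jF(M,y_j)\,\partial_wV_l(y_j),$$
$$\operatorname{div}\xi=\sum_j\partial_wF(M,y_j)+O\Big(m^{-1/2}\sum_j|z_j|\Big).$$
Here $\partial_w$ acts on $y$ only. The error term comes from the dependence on $M$, and it is $O(1)$ because $\sum_j|z_j|^2\le n$. The derivatives of $V_l$ cancel in $\mathcal S\xi$, leaving
$$\mathcal S\xi=\frac{\chi\chi_2}m\sum_je^{-V_l(y_j)}\,\partial_w\beta(y_j)+O(1/m).$$

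Every summand is nonnegative. Since $\frac1m\sum_j|y_j|^2\le n$, at least half of the rows have $|y_j|\le\rho$. On $\mathcal D_{\delta/2}$, each such summand is at least $c$. Thus $\mathcal S\xi\ge c\chi\chi_2-C/m$, and Lemma 4 gives
$$\mathbb P\big(Z\in\mathcal D_\delta,\ V_l(w)\ge\tfrac12\big)\le C\epsilon_i .$$

On $\mathcal D_\delta$, the function $V_l$ is $C$-Lipschitz on the unit sphere. So if its maximum there exceeds one, then $V_l(w)\ge\frac12$ for some $w$ in a fixed finite net. A union bound over the net completes this step.

### B.6 Conclusion

By (8), App. B.5 and Lemma 5, round $i$ fails to be $4nL\tau$-optimal with probability at most $C\epsilon_i$. By Jensen's inequality and Lemma 3,
$$\frac1N\sum_i\epsilon_i\le\frac1m+\frac C{\sqrt T}.$$
This proves the main bound.

On $\mathcal D_\delta$ we have $K_l\succeq\Delta_{l+1}\succeq\delta I$. It remains to control the variance. Under $\mu$, each $W_l$ with $l<L$ is an $m\times m$ corner of a Haar matrix in $SO(2m+1)$, so $\mathbb E_\mu|W_l|^2=m^2/(2m+1)$. A 1-Lipschitz function on this group deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$ (Meckes, 2019, Thm. 5.17).

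By Lemmas 2(ii) and 3, the law of $\theta_i$ is at most $e^{Cm}\mu$. Taking $t$ to be a large constant gives $|W_l|=\sqrt{m/2}+O(1)$, except with probability $e^{-m}$. Squaring gives the stated variance. Undoing the conditioning on $\mathcal A$ costs $C/m$. ∎

## C Proof of Cor. 1

The network $\bar\theta$ exists by Thm. 1(a). The gradient $\nabla_qJ=\psi(f_\theta)$ does not depend on $q$, so
$$q^i=\arg\min_{q\in\mathcal Q}\Big\{\sum_{j<i}J(q,f_{\theta_j})+\frac{|q-\omega_1|^2}{2\eta}\Big\}.$$
This is follow-the-regularized-leader with $B$-Lipschitz linear losses. Its regret against $q$ is at most $|q-\omega_1|^2/(2\eta)+\eta NB^2$ (Shalev-Shwartz, 2012, Thm. 2.11), and $|q-\omega_1|\le2$.

Since $J^*$ is convex and $J(q,\cdot)$ is concave,
$$\begin{aligned}\mathrm{Gap}(\bar q,\bar\theta)&\le\frac1N\sum_iJ^*(q^i)-\min_{q\in\mathcal Q}\frac1N\sum_iJ(q,f_{\theta_i})\\&\le\frac1N\sum_i\big(J^*(q^i)-J(q^i,f_{\theta_i})\big)+\frac2S+\eta B^2 .\end{aligned}$$
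Take expectations, and use Thm. 2 and the boundedness of $J$. ∎

## D Proof of Thm. 3

**Part (a).** Every operation in App. A.1 acts on channels, so it commutes with right multiplication by the $P_t$. That proof applies with $\bar n$ in place of $n$.

**Part (b).** Images have nine pixels in a line and two channels. The layers are:

1. a convolution $W_1$ of size one;
2. an unpadded convolution of size three and stride two, with taps $T_1,T_2,T_3$;
3. a fully connected readout.

Under BSN the first and third layers are contractions, and the second has $\nu_{\rm row}+\nu_{\rm col}\le2$.

The image $x_+$ has $e_1/\sqrt2$ at pixel 3 and $e_2/\sqrt2$ at pixel 7. The image $x_-$ has $-e_1/\sqrt2$ at pixel 1 and $-e_2/\sqrt2$ at pixel 2. All other pixels are zero. Use the test game of §3 with $U_\pm=\delta_{x_\pm}$, so that (3) holds.

*Upper bound.* Let $a_\pm$ be the squared norms of the first-layer activations of $x_\pm$. Then $a_++a_-=|W_1|^2/2\le1$. Let $z_\pm$ be the second-layer preactivations.

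Pixels 3 and 7 each meet the taps $T_1$ and $T_3$, in four distinct windows. Pixels 1 and 2 meet $T_1$ and $T_2$ in a single window. Every tap has norm at most $\min(\nu_{\rm row},\nu_{\rm col})$. Therefore
$$|z_+|^2\le\min(\nu_{\rm col}^2,\,2\nu_{\rm row}^2)\,a_+,\qquad|z_-|^2\le\min(\nu_{\rm row}^2,\,2\nu_{\rm col}^2)\,a_- .$$
Both minima are at most $c_0^2$, where $c_0=4-2\sqrt2>1$, and at least one of them is at most one. By symmetry of these bounds, suppose it is the second.

If $u,v\ge t>0$, then $a_-\ge|z_-|^2\ge t^2$, and
$$4t^2\le|\sigma(z_+)-\sigma(z_-)|^2\le|z_+|^2+|z_-|^2\le c_0^2a_++a_-\le c_0^2-(c_0^2-1)t^2 .$$
Hence $\min(u,v)\le c_0/\sqrt{3+c_0^2}$.

*Lower bound.* Put $\rho=c_0/\sqrt2$, so that $\rho+\sqrt2\rho=2$. Consider two networks:

- Take $W_1=I_2$, $T_1=\rho\begin{bmatrix}I_2\\0\end{bmatrix}$, $T_2=0$ and $T_3=\rho\begin{bmatrix}0\\I_2\end{bmatrix}$. With the readout $z_+/|z_+|$, this gives $(u,v)=(c_0,0)$.
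- Take $W_1=-I_2$, $T_1=\rho e_1^\top$, $T_2=\rho e_2^\top$ and $T_3=0$. With the readout $-z_-/|z_-|$, this gives $(u,v)=(0,c_0)$.

Every layer of both networks has BSN norm one. By (3), every pair has
$$\mathrm{Gap}(q,\theta)\ge\frac{c_0}4-\frac{c_0}{2\sqrt{3+c_0^2}}>0.01 .\qquad∎$$
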